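# NONDIFFERENTIABLE SYMMETRIC DUALITY AT LOCAL MINIMA IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the problem

MIN $f(x,y)+\langle r,y\rangle$ subject to $x\in T$, $r\in S^*\cap\partial_y(-f)(x,y)$,

where $f$ is locally Lipschitz and convex-concave, $T$ and $S$ are closed convex cones, and $y$ ranges over a Banach space $Y$. In finite dimensions, Craven stated that a local minimum $(x^*,y^*)$ also solves the symmetric dual problem, given a hypothesis (Q) on nearby gradients. An example shows that (Q) is not sufficient. It is replaced here by the following condition: every maximizing sequence of $f(x^*,\cdot)$ on $S$ converges weakly to $y^*$, and those lying in $y^*+S$ converge in norm. When $Y$ is reflexive, this gives strong duality for every cone $S$. In any Banach space, if $S^*$ has nonempty relative interior and $S\cap(-S)$ is reflexive, the condition is sufficient and also necessary: when it fails, some problem with the same function $f(x^*,\cdot)$ has the same local minimum and a positive duality gap. Neither assumption on the cone can be omitted from this equivalence. For global minima in reflexive spaces, the weak convergence alone is the exact condition on $f(x^*,\cdot)$ for strong duality.

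## 1. Introduction

Let $X$ be a real normed space and $Y$ a real Banach space, with dual spaces $X'$ and $Y'$. Let $T\subset X$ and $S\subset Y$ be closed convex cones, with dual cones $T^*$ and $S^*$. Call $f:X\times Y\to\mathbf R$ *admissible* if it is locally Lipschitz, $f(\cdot,y)$ is convex on $X$ for each $y\in S$, and $f(x,\cdot)$ is concave on $Y$ for each $x\in T$. The nondifferentiable symmetric dual problems of Craven [4], with $r$ written for his $-p$, are

(NPS): Minimize $V(x,y,r):=f(x,y)+\langle r,y\rangle$ subject to $x\in T$, $r\in S^*\cap\partial_y(-f)(x,y)$;

(NDS): Maximize $f(x,y)-\langle q,x\rangle$ subject to $y\in S$, $q\in T^*\cap\partial_xf(x,y)$.

The subdifferentials are those of convex analysis. In [4] convexity is stated on the cones, but the weak duality argument there uses subgradient inequalities at points which need not lie in them. It is therefore assumed here on the whole space.

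At a feasible point of (NPS), the subgradient inequality gives

$$V(x,y,r)=\sup_{v\in Y}\,[f(x,v)+\langle r,v\rangle]\ \ge\ \sup_{v\in S}f(x,v).\tag{1}$$

Together with the corresponding inequality for (NDS), this proves weak duality in the form

$$\sup\text{(NDS)}\ \le\ \inf_{x\in T}\,\sup_{y\in S}f(x,y)\ \le\ \inf\text{(NPS)}.\tag{2}$$

Let $(x^*,y^*,r^*)$ be feasible for (NPS), with value $V^*$. It is a *local minimum* if $V\ge V^*$ at all feasible points with $(x,y)$ near $(x^*,y^*)$ in norm. As in [4], *strong duality* holds at this point if some $(x^*,y^*,q^*)$ is feasible for (NDS) with value $V^*$. Both points are then globally optimal, by (2). The *duality gap* at the point is $V^*-\sup\text{(NDS)}$.

For twice differentiable $f$ with $f_{yy}$ negative definite, strong duality is due to Dantzig, Eisenberg and Cottle [5], and was extended to cones by Bazaraa and Goode [2]. Stoer [11] and Mangasarian and Ponstein [9] derived finite dimensional duality theorems from minimax theorems, using conditions such as strict concavity in place of second derivatives. Rockafellar [10] gave a global theory for nondifferentiable saddle functions, based on partial conjugation. Converse duality for differentiable problems in Banach spaces is treated in [3].

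Theorem 1 of [4] asserts strong duality at a local minimum when the spaces are finite dimensional, $S$ is solid or polyhedral, and, for small $\eta>0$,

$$\partial_yf(x^*,y^*)\cap\operatorname{int}\operatorname{co}\{f_y(x,y):\|(x,y)-(x^*,y^*)\|\le\eta,\ f\text{ differentiable at }(x,y)\}\ne\emptyset.\tag{Q}$$

That statement needs correction. Write $a_+=\max(a,0)$, and take $T=S=\mathbf R_+$ and

$$f(x,y)=xy-2x-\tfrac12(y-1)_+^2 .$$

For $y<1$ we have $f_y=x$, so feasibility forces $x=0$ and $V=0$. Hence $(0,0)$ is a local minimum, and (Q) holds there. But $(1,2)$ is feasible for both problems, with value $-\frac12$, so the gap at $(0,0)$ is $\frac12$. The proof in [4] infers from (Q) that a smoothed Hessian in $y$ is nonsingular, and in this example that Hessian vanishes near the origin.

The present paper replaces (Q), and removes the restriction to finite dimensions which the method of [4] requires. For a class of cones which includes all finite dimensional ones, and all those with $\operatorname{int}S^*\ne\emptyset$, it determines exactly which functions $f(x^*,\cdot)$ force strong duality at a local minimum. Exactness is meant in the sense familiar for constraint qualifications [7]. The answer involves both the weak and the norm topology. Even in Hilbert space, strict concavity with coercivity is too little, while norm convergence of all maximizing sequences is more than is needed.

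Below, $\rightharpoonup$ denotes weak convergence, $L:=S\cap(-S)$, and $d(u):=\operatorname{dist}(u,S)$. The function $d$ is sublinear, and its subgradients lie in $-S^*$ and have norm at most 1. Three standard facts about convex functions [12] are used. The subdifferential sum rule holds when all summands but one are finite and continuous. A proper lower semicontinuous convex function equals its biconjugate, for any dual pair of spaces. A convex function bounded on a ball is Lipschitz on each smaller concentric ball, with a constant depending only on the bound and the radii.

## 2. Strong duality at local minima

Two properties of the cone will be used.

**(I)** $S^*$ has an interior point relative to the annihilator $L^\perp$.

**(R)** Every bounded sequence $(z_k)$ with $z_{k+1}-z_k\in S$ for all $k$ has a weakly convergent subsequence.

Property (I) is what is meant by nonempty relative interior. It holds if $Y$ is finite dimensional, if $\operatorname{int}S^*\neq\emptyset$ (as for the positive cone of $L^1[0,1]$), if $S$ is polyhedral, or if $S$ is a subspace. It is preserved by finite products. Under (I) there is $r^\circ$ such that $r^\circ+w\in S^*$ whenever $w\in L^\perp$ and $\|w\|\le1$. Therefore

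$$\operatorname{dist}(s,L)\le\langle r^\circ,s\rangle\qquad(s\in S).\tag{3}$$

Property (R) holds for every cone if $Y$ is reflexive. It also holds if (I) holds and $L$ is reflexive. Indeed, $\langle r^\circ,z_k\rangle$ is then increasing and bounded, so $(z_k)$ is Cauchy in $Y/L$ by (3). Thus $z_k=z+l_k+o(1)$ with $(l_k)$ bounded in $L$, and $(l_k)$ has a weakly convergent subsequence.

Given a feasible point $(x^*,y^*,r^*)$, put

$$h(y):=-f(x^*,y),\qquad \Delta(u):=h(y^*+u)-h(y^*)-\langle r^*,u\rangle\ \ge0 .$$

By (1), $\inf_Sh\ge-V^*$. A *minimizing sequence* is a sequence $y_k\in S$ with $h(y_k)\to\inf_Sh$. The conditions which replace (Q) are the following.

**(M1)** Every minimizing sequence converges weakly to $y^*$.

**(M2)** If $s_k\in S$ and $h(y^*+s_k)\to h(y^*)$, then $\|s_k\|\to0$.

The next variant of (M1) can be checked without knowing beforehand that $y^*\in S$.

**(M1′)** If $s_k\in S$, $0\le\mu_k\le1$ and $\Delta(s_k-\mu_ky^*)+\langle r^*,s_k\rangle\to0$, then $s_k-\mu_ky^*\rightharpoonup0$.

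Suppose now that $(x^*,y^*,r^*)$ is a local minimum. A *companion problem* is any problem (NPS), with the same $Y$ and $S$ but with arbitrary $X$, $T$ and admissible $\tilde f$, which has a local minimum at a point $(\tilde x,y^*,r^*)$ where $\tilde f(\tilde x,\cdot)=-h$. Strong duality and the gap of a companion problem refer to that point. The given problem is one of its own companions.

**THEOREM 1.** *Let $f$ be admissible, and let (NPS) have a local minimum at $(x^*,y^*,r^*)$. Assume that $S$ satisfies (I) and that $L$ is reflexive. Then the following are equivalent:*

*(a) (M1) and (M2) hold;*

*(b) (M1′) and (M2) hold;*

*(c) strong duality holds for every companion problem;*

*(d) every companion problem has zero duality gap.*

*The implications (a) ⇒ (b) ⇒ (c) ⇒ (d) need only (R), and so hold for every closed convex cone in a reflexive space. The implication from (d) to (M1) holds for every closed convex cone in every Banach space.*

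Two lemmas precede the proof. The first is a version of Ekeland's principle [6] for the one-sided distance $d$, and is proved in the Appendix. When $Y$ is reflexive, any minimizer of $g$ on $D$ will serve as $\bar u$.

**LEMMA 1.** *Assume (R). Let $g:Y\to\mathbf R$ be continuous and convex, let $D\subset Y$ be bounded, closed and convex, and let $u_0\in D$ and $\eta>0$. Then some $\bar u\in D$ satisfies $g(\bar u)\le g(u_0)$ and minimizes $g+\eta\,d(\cdot-\bar u)$ on $D$.*

**LEMMA 2.** *Assume (R), and let $f$ be admissible. Let $(x^*,y^*,r^*)$ be a feasible point at which (M1′) holds and strong duality fails. Then there are $c>0$, $x_1\in T$ and, for all small $t>0$, feasible points $(x_t,y_t,\hat r_t)$ with $x_t=x^*+t(x_1-x^*)$, such that*

$$V(x_t,y_t,\hat r_t)\le V^*-ct,\qquad\Delta(y_t-y^*)=o(t).$$

*If (M2) also holds, then $\|y_t-y^*\|\to0$ as $t\downarrow0$.*

PROOF. First choose $x_1\in T$, $r_1\in S^*$ and a closed convex set $C\ni0$, according to two cases.

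*Case 1: $y^*\notin S$, or $\langle r^*,y^*\rangle\ne0$.* There is $r_1\in S^*$ with $\langle r_1,y^*\rangle<\langle r^*,y^*\rangle$. If $y^*\notin S$, add to $r^*$ an element of $S^*$ which is negative at $y^*$; otherwise take $r_1=0$. Put $x_1=x^*$ and $C=Y$.

*Case 2: $y^*\in S$ and $\langle r^*,y^*\rangle=0$.* If $x^*$ minimized $f(\cdot,y^*)$ on $T$, the sum rule would give $q^*\in T^*\cap\partial_xf(x^*,y^*)$ with $\langle q^*,x^*\rangle=0$, and strong duality would hold. So there is $x_1\in T$ with $f(x_1,y^*)<f(x^*,y^*)$. Put $r_1=r^*$ and $C=S-y^*$.

For $0\le t\le1$ let $r_t=r^*+t(r_1-r^*)$ and

$$\Phi_t(u):=f(x_t,y^*+u)+\langle r_t,y^*+u\rangle-V^* .$$

This is continuous and concave in $u$. It is therefore weakly upper semicontinuous, and bounded above on bounded sets. In both cases it is convex in $t$ when $u\in C$. Also $\Phi_0=-\Delta$, and $\Phi_1(0)=-3c$ for some $c>0$. As $t\downarrow0$, the quotient $\Phi_t(0)/t$ decreases to a limit $-\gamma\le-3c$, which is finite since $f$ is locally Lipschitz.

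Fix $\rho\in(0,\frac12]$, and define a penalty by

$$\sigma_t(u):=\inf\{\rho\|v\|+\rho\langle r^*,s\rangle+ct\mu:\ u=s-\mu y^*+v,\ s\in S,\ \mu\ge0\}.$$

It is sublinear, and $0\le\sigma_t\le\rho\|\cdot\|$.

For $s\in S$ we have $h(y^*+s)-h(y^*)=\Delta(s)+\langle r^*,s\rangle\ge0$. Since weakly convergent sequences are bounded, (M1′) yields $\theta,R>0$ such that

$$s\in S,\quad h(y^*+s)-h(y^*)\le\theta\quad\Longrightarrow\quad\|s\|\le R.\tag{4}$$

Apply Lemma 1 with $g=\sigma_t-\Phi_t$, $D=\{u\in C:\|u\|\le2R+1\}$, $u_0=0$ and $\eta=t^2$. Call the resulting point $u_t$, and put $y_t=y^*+u_t$.

*Convergence of $u_t$.* We have $\Phi_t(u_t)-\sigma_t(u_t)\ge\Phi_t(0)\ge-\gamma t$. For $t<\tau\le1$, convexity in $t$ then gives

$$(1-t/\tau)\Delta(u_t)+\sigma_t(u_t)\le t\,[\gamma+\Phi_\tau(u_t)/\tau].\tag{5}$$

Taking $\tau=1$ shows that $\Delta(u_t)$ and $\sigma_t(u_t)$ are $O(t)$. Choose a representation $u_t=s_t-\mu_ty^*+v_t$ which comes within $t^2$ of the infimum defining $\sigma_t(u_t)$. Then $v_t\to0$ and $\langle r^*,s_t\rangle\to0$, and for small $t$ we have $\mu_t\le K$ with some constant $K\ge2$. By convexity and continuity of $\Delta$,

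$$\Delta\big((s_t-\mu_ty^*)/K\big)\le[\Delta(u_t)+\Delta(-v_t)]/K\to0 .$$

Condition (M1′), applied along any sequence $t\to0$, now gives $u_t\rightharpoonup0$.

Hence $\limsup_{t\downarrow0}\Phi_\tau(u_t)\le\Phi_\tau(0)$ for each fixed $\tau$. Divide (5) by $t$, let $t\downarrow0$, and then let $\tau\downarrow0$. The estimate improves to

$$\Delta(u_t)+\sigma_t(u_t)=o(t).$$

It follows that $\mu_t\to0$, and so $\|u_t-s_t\|\to0$. Therefore

$$0\le h(y^*+\tfrac12s_t)-h(y^*)\le\tfrac12\big[\Delta(u_t)+\Delta(s_t-u_t)+\langle r^*,s_t\rangle\big]\to0 .$$

By (4), $\|u_t\|<2R+1$ for small $t$. If (M2) holds, then $s_t\to0$, and so $u_t\to0$, in norm.

*Feasibility and descent.* For small $t$ the norm constraint in $D$ is inactive, so $u_t$ minimizes the convex function $\sigma_t-\Phi_t+t^2d(\cdot-u_t)$ on $C$. The sum rule gives

$$\hat r_t:=r_t+w+b+n\in\partial_y(-f)(x_t,y_t),$$

where $-w\in\partial\sigma_t(u_t)$, $-b\in t^2\partial d(0)$, and $-n$ is normal to $C$ at $u_t$. Thus $b,n\in S^*$, $\|b\|\le t^2$ and $\langle n,y_t\rangle=0$; in Case 1, $n=0$. Since $\sigma_t$ is sublinear, $-w\le\sigma_t$ on $Y$, with equality at $u_t$. This implies

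$$\|w\|\le\rho,\qquad w+\rho r^*\in S^*,\qquad\langle w,y^*\rangle\le ct,\qquad\langle w,u_t\rangle\le0 .$$

For $t\le\frac12$ it follows that

$$\hat r_t=(1-t-\rho)r^*+tr_1+(w+\rho r^*)+b+n\in S^*,$$

so $(x_t,y_t,\hat r_t)$ is feasible. Finally, $\Phi_t(u_t)\le t\Phi_1(u_t)$ because $\Phi_0\le0$. Hence

$$V(x_t,y_t,\hat r_t)-V^*=\Phi_t(u_t)+\langle w+b,y_t\rangle\le t\Phi_1(u_t)+ct+t^2\|y_t\| .$$

Since $\limsup\Phi_1(u_t)\le-3c$, the right side is at most $-ct$ for small $t$. ∎

PROOF OF THEOREM 1.

**(a) ⇒ (b).** By (M1) and weak lower semicontinuity, $y^*$ lies in $S$ and minimizes $h$ there. The sum rule gives $r\in S^*\cap\partial h(y^*)$ with $\langle r,y^*\rangle=0$. Comparing the local minimum with the feasible point $(x^*,y^*,r)$ shows that $\langle r^*,y^*\rangle=0$. For $s_k,\mu_k$ as in (M1′), the points $y_k=(1-\mu_k)y^*+s_k$ lie in $S$, and

$$h(y_k)-h(y^*)=\Delta(s_k-\mu_ky^*)+\langle r^*,s_k\rangle\to0 .$$

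So $y_k\rightharpoonup y^*$, which proves (M1′).

**(b) ⇒ (c) ⇒ (d).** Condition (b) involves only $S$, $h$, $y^*$ and $r^*$. If strong duality failed for a companion problem, Lemma 2 would contradict local minimality. Strong duality gives zero gap by (2).

**(d) ⇒ (M1).** All companion problems constructed below have $X=\mathbf R$, $T=\mathbf R_+$ and $\tilde x=0$.

The function $\tilde f(x,y)=-h(y)$ defines a companion problem, as is seen by fixing $x=x^*$ in the given problem. By (2), its gap is at least $V^*+\inf_Sh\ge0$. So (d) implies $V^*=-\inf_Sh$. After adding a constant to $f$, assume that

$$V^*=\inf_Sh=0 .$$

Suppose that (M1) fails. Passing to a subsequence, we find a minimizing sequence $(y_k)$ and a continuous affine function $\ell$ with $\ell(y^*)=-2$ and $\ell(y_k)\ge0$ for all $k$. The function

$$\tilde f(x,y):=-h(y)+x\min\{\ell(y),-1\}+x^2$$

is admissible. Let $(x,y,r)$ be feasible for it, with $\ell(y)<-1$. The subdifferential of a convex function is determined locally, so $r\in\partial(h-x\ell)(y)$. As in (1),

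$$V(x,y,r)\ge\sup_k\,[-h(y_k)+x\ell(y_k)]\ge0 .$$

Thus $(0,y^*,r^*)$ is a local minimum. But $\sup_S\tilde f(x,\cdot)\le x^2-x$ for $x\ge0$, so by (2) the gap is at least $\frac14$. This contradicts (d).

**(d) ⇒ (M2).** We now know that (M1) holds. Hence $y^*\in S$, $h(y^*)=0$ and $\langle r^*,y^*\rangle=0$. Minimizing sequences are bounded, so there are $\theta,R>0$ such that

$$y\in S,\quad\|y-y^*\|\ge R\quad\Longrightarrow\quad h(y)\ge\theta.\tag{6}$$

Suppose that (M2) fails. A companion problem with a positive gap is constructed in three steps.

*Step 1: nearly flat directions in $L$.* Take $s_k\in S$, with norms bounded away from zero, such that $h(y^*+s_k)\to0$. By (M1), $s_k\rightharpoonup0$. By (3), there are $l_k'\in L$ with $\|l_k'-s_k\|\to0$, and then

$$0\le h(y^*+\tfrac12l_k')\le\tfrac12h(y^*+s_k)+\tfrac12h(y^*+l_k'-s_k)\to0 .$$

Shortening the vectors $\frac12l_k'$ gives $\delta>0$ and $l_k\in L$ with $\|l_k\|=\delta$ and $h(y^*+l_k)\to0$. Again $l_k\rightharpoonup0$.

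Choose $a_k\in Y'$ of norm 1 with $\langle a_k,l_k\rangle=\delta$, and put $t_k=2^{-k}$ for $k\ge1$. After passing to a subsequence of the pairs $(l_k,a_k)$, we may assume that

$$h(y^*+l_k)\le t_k^2,\qquad|\langle a_k,l_{k+1}\rangle|\le\delta/8 .$$

Let $l=\lambda l_k+(1-\lambda)l_{k+1}$ with $0\le\lambda\le1$. If $\lambda\ge\frac13$ then $\langle a_k,l\rangle\ge\delta/4$, and if $\lambda\le\frac13$ then $\|l\|\ge\delta/3$. Therefore

$$\|l\|\ge\delta/4\qquad\text{on each segment }[l_k,l_{k+1}].\tag{7}$$

*Step 2: the function $\tilde f$.* Fix $N\ge2$ with $(N-1)\delta/8\ge R$. For $x\in\mathbf R$ and $r\in Y'$, define

$$H(r):=\sup_{y\in Y}\,[\langle r,y\rangle-h(y)],\qquad B(x,r):=\sup_k\,[\langle r,y^*+l_k\rangle+2t_kx-t_k^2],$$

$$F(x,r):=\max\Big\{H(r)-Nx,\ \ \tfrac1NH(r)+\big(1-\tfrac1N\big)B(x,r)\Big\}-x .$$

Following the correspondence of [10] between convex functions and saddle functions, put

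$$\tilde f(x,y):=\inf_{r\in Y'}\,[F(x,r)-\langle r,y\rangle].\tag{8}$$

Since $t_k^2\ge h(y^*+l_k)$, we have $B(0,\cdot)\le H$. Hence $F(0,\cdot)=H$ and $\tilde f(0,\cdot)=-h$.

The function $F(\cdot,r)$ is identically $+\infty$ if $H(r)=+\infty$, and otherwise has Lipschitz constant $N+1$. So $\tilde f$ is finite, and has Lipschitz constant $N+1$ in $x$. It is concave in $y$, and it is locally bounded since $|\tilde f(x,y)+h(y)|\le(N+1)|x|$. It is therefore locally Lipschitz. It is convex in $x$ because $F$ is jointly convex. Thus $\tilde f$ is admissible.

Each $F(x,\cdot)$ is proper, convex and weak* lower semicontinuous, so

$$F(x,r)=\sup_{y\in Y}\,[\tilde f(x,y)+\langle r,y\rangle].$$

Consequently every feasible point $(x,y,r)$ satisfies

$$V(x,y,r)=F(x,r),\qquad F(x,r')\ge F(x,r)+\langle r'-r,y\rangle\quad(r'\in Y').\tag{9}$$

Every $r\in S^*$ vanishes on $L$. For such $r$,

$$B(x,r)=\langle r,y^*\rangle+x^2-\inf_k(x-t_k)^2,\qquad\text{where }0\le\inf_k(x-t_k)^2\le x^2.\tag{10}$$

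Since $H(r^*)=0=\langle r^*,y^*\rangle$, it follows that $\sup_S\tilde f(x,\cdot)\le F(x,r^*)\le x^2-x$ for $x\ge0$. By (2), the gap at $(0,y^*,r^*)$ is at least $\frac14$.

*Step 3: $(0,y^*,r^*)$ is a local minimum.* Let $(x,y,r)$ be feasible with $F(x,r)<0$. We have $H(r)\ge\langle r,y^*\rangle\ge0$, and $B(x,r)\ge0$ by (10). Hence $x>0$ and $H(r)<Nx$. So the first entry in the maximum defining $F(x,r)$ is negative, while the second is nonnegative.

Since $x>0$, the supremum defining $B(x,r)$ is attained exactly at those $k$ for which $t_k$ is nearest to $x$. There is one such index, or two consecutive ones, and all other terms fall short by a fixed positive amount. Let $J$ be the convex hull of the corresponding vectors $l_k$, and put

$$P(a):=\max_{l\in J}\,\langle a,y^*+l\rangle\qquad(a\in Y').$$

Then $B(x,r+a)=B(x,r)+P(a)$ when $\|a\|$ is small.

Let $H(r+a)<\infty$. For $0<\tau<1$, convexity gives $H(r+\tau a)\le H(r)+\tau[H(r+a)-H(r)]$. Insert this bound in both entries of the maximum. For small $\tau$ the second of the resulting bounds is the larger, and so

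$$F(x,r+\tau a)\le F(x,r)+\frac\tau N\big[H(r+a)-H(r)+(N-1)P(a)\big].$$

Comparison with (9) yields

$$H(r+a)-H(r)+(N-1)P(a)-N\langle a,y\rangle\ge0\qquad(a\in Y').$$

The function $P$ is continuous, and its subdifferential at 0 is the segment $y^*+J$. By the sum rule there is $l\in J$ such that

$$z:=y^*+N(y-y^*)-(N-1)l$$

is a subgradient of $H$ at $r$. Using $\langle r,l\rangle=0$, we obtain

$$h(z)=\langle r,z\rangle-H(r)\le\langle r,z-y^*\rangle=N\langle r,y-y^*\rangle.\tag{11}$$

The midpoint of $z$ and $y^*-N(y-y^*)$ is $y^*-\frac12(N-1)l$. It lies in $S$ because $l\in L$, and by (7) its distance from $y^*$ is at least $R$. So (6), (11) and convexity give

$$2\theta\le N\|r\|\,\|y-y^*\|+h\big(y^*-N(y-y^*)\big).\tag{12}$$

Since $h$ is bounded above on some ball about 0, the set $\{r:H(r)\le N\}$ is bounded, and it contains $r$ when $x\le1$. The right side of (12) therefore tends to 0 as $(x,y)\to(0,y^*)$. Hence no feasible point with $(x,y)$ sufficiently near $(0,y^*)$ has a negative value.

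Thus $\tilde f$ defines a companion problem with a positive gap, contradicting (d). ∎

At a global minimum, (M2) and (I) play no part.

**THEOREM 2.** *Assume (R), let $f$ be admissible, and let (NPS) have a global minimum at $(x^*,y^*,r^*)$. Then (M1) holds if and only if strong duality holds for every companion problem whose minimum is global.*

PROOF. As above, (M1) implies (M1′). If strong duality failed, Lemma 2 would give feasible points with value less than $V^*$.

Conversely, suppose that (M1) fails. If $V^*>-\inf_Sh$, then $\tilde f=-h$ gives a global minimum with a positive gap. Otherwise normalize so that $V^*=\inf_Sh=0$, choose $\ell$ as in the proof of Theorem 1, and put $\tilde f(x,y)=-h(y)+x\ell(y)$. By (1), $(0,y^*,r^*)$ is a global minimum. But $\partial_x\tilde f(0,y^*)=\{-2\}$ does not meet $T^*=\mathbf R_+$. ∎

Call a local minimum *strict* if $V>V^*$ at all nearby feasible points with $(x,y)\ne(x^*,y^*)$.

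**COROLLARY 1.** *For admissible $f$, strong duality holds at a local minimum in each of the following cases:*

*(i) (R) holds, and $\Delta(u_k)\to0$ implies $\|u_k\|\to0$;*

*(ii) $Y$ is reflexive, (I) holds, $\dim L<\infty$, and either the local minimum is strict or $f(x^*,\cdot)$ is strictly concave.*

PROOF. In case (i), (M1′) and (M2) are immediate.

In case (ii), $\Delta(u)>0$ for $u\neq0$. Otherwise $h$ would be affine on $[y^*,y^*+u]$, and all the points $(x^*,y^*+\lambda u,r^*)$ with $0\le\lambda\le1$ would be feasible with value $V^*$. By reflexivity and weak lower semicontinuity, a bounded sequence with $\Delta(u_k)\to0$ is therefore weakly null. By (3) and $\dim L<\infty$, a weakly null sequence in $S$ is norm null.

Now let $s_k,\mu_k$ be as in (M1′). If $\|s_k\|\to\infty$ along a subsequence, then $\Delta((s_k-\mu_ky^*)/\|s_k\|)\to0$ along it. The unit vectors $s_k/\|s_k\|\in S$ would then be weakly null, which is impossible. So $(s_k)$ is bounded, and (M1′) follows. Taking $\mu_k=0$ gives (M2). ∎

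In particular, at a strict local minimum in finite dimensions, both (Q) and the hypothesis on $S$ in [4] can simply be deleted.

The rate in Lemma 2 also allows local minimality to be weakened to a stationarity condition.

**COROLLARY 2.** *Assume (R), and let $f$ be admissible. Let $(x^*,y^*,r^*)$ be feasible, with $\Delta(u)\ge\kappa\|u\|^\alpha$ for small $\|u\|$, where $\kappa>0$ and $\alpha\ge1$. Suppose that, for some constant $K$, the nearby feasible points satisfy*

$$V(x,y,r)\ge V^*-o(\|x-x^*\|)-K\|y-y^*\|^\alpha.\tag{13}$$

*Then strong duality holds at $(x^*,y^*,r^*)$.*

PROOF. The growth condition and convexity imply (M1′) and (M2). If strong duality failed, Lemma 2 would give feasible points with $V\le V^*-ct$, $\|x_t-x^*\|=O(t)$ and $\|y_t-y^*\|^\alpha=o(t)$. This contradicts (13). ∎

## 3. Discussion

Corollary 1(i) includes the case of a twice Fréchet differentiable admissible $f$ with $f_{yy}(x^*,y^*)$ invertible, since $\Delta$ then grows quadratically. If $f(\cdot,y)$ is convex for every $y\in Y$, one may take $C=Y$ in both cases of Lemma 2. Then $\|\hat r_t-r^*\|\le\rho+o(1)$, with $\rho$ arbitrarily small. So, under (R), condition (b) gives strong duality even when the minimum is local only with respect to the triple $(x,y,r)$.

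Weak and norm convergence of minimizing sequences correspond to Gâteaux and Fréchet differentiability of the conjugate function (Asplund and Rockafellar [1]). The sufficiency in Theorem 2 is close in spirit to that result, and to Danskin's formula for the derivative of a maximum. The criterion of Theorem 1 lies strictly between the two kinds of convergence. To see this, take $Y=\ell^2$ with unit vectors $e_k$, let $y^*=2e_1$ and $r^*=0$, and let $f(x,y)=-h(y)$, where

$$h(y^*+u)=\sum_nu_n^2/n+(\|u\|-1)_+^2 .$$

This $h$ is strictly convex and coercive. For the cone $S=\{y:y_1\ge\|y-y_1e_1\|\}$, the minimizing sequence $y^*+e_k$ does not converge in norm, yet every companion problem has strong duality by Corollary 1(ii). For $S=Y$, (M1) holds and (M2) fails. Every companion problem with a global minimum then has strong duality, but some companion problem with a local minimum has a positive gap.

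The exponent in (13) cannot be lowered to any $\beta\in(0,\alpha)$. Take $Y=S=\mathbf R$, $T=\mathbf R_+$ and $h(y)=|y|^\alpha$, with conjugate $H$. Define $\tilde f$ by (8) from

$$F(x,r)=\max\Big\{H(r)-x,\ \max_{0\le s\le1}\,[rs+xs^{\alpha-\beta}-s^\alpha]\Big\}-x .$$

As in Step 2, $\tilde f$ is admissible and $\tilde f(0,\cdot)=-h$. Feasible points have $r=0$. For small $x>0$ the second entry is the larger near $r=0$, so by (9) $y$ equals the unique maximizing $s$. That is, $y^\beta=(\alpha-\beta)x/\alpha$. Hence $V\ge-x=-\alpha|y|^\beta/(\alpha-\beta)$. But $F(x,0)=-x+o(x)$, so the gap at the origin is positive.

Reflexivity of $L$ cannot be omitted from Theorem 1. Let $S=Y$ be nonreflexive, so that (I) holds. By James's theorem [8], some $a\in Y'$ of norm 1 does not attain its norm. Take $T=\mathbf R_+$ and

$$f(x,y)=-\tfrac12\|y\|^2+x\langle a,y\rangle-x .$$

The only feasible point of (NPS) is $(0,0,0)$, and (M1) and (M2) hold there. But $\sup_Yf(1,\cdot)=-\frac12$, so the gap is positive.

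Nor can (I) be omitted. Let $S$ be the positive cone of $\ell^2$, so that $L=\{0\}$, and put

$$A=\Big\{y\in S:\sum_ny_n\le1\Big\},\qquad y^*=0,\qquad r^*=(1/n)_{n\ge1},\qquad h(y)=\operatorname{dist}(y,A)+\langle r^*,y\rangle .$$

For $f=-h$ this point is a minimum, with $V^*=0$. Condition (M1) holds, and (M2) fails since $h(e_k)=1/k$. Nevertheless every companion problem has strong duality, as the following averaging argument shows.

Suppose that strong duality fails for a companion problem with function $f$. Take $x_t,c,\gamma$ from Case 2 of Lemma 2, and write $\varphi_t=f(x_t,\cdot)$. On $S$, for $0<t\le\tau\le1$,

$$\varphi_t\le-(1-t/\tau)h+(t/\tau)\varphi_\tau\le(t/\tau)\varphi_\tau.\tag{14}$$

Call a sequence $(t_k,y^k)$ *good* if $t_k\downarrow0$, $(y^k)$ is bounded in $S$, and $\liminf\varphi_{t_k}(y^k)/t_k\ge-\gamma$. For example, $y^k=0$ gives a good sequence. By (14) with $\tau=1$, a good sequence has $h(y^k)\to0$, so $y^k\rightharpoonup0$. Using (14) again and letting $\tau\downarrow0$ gives $\varphi_{t_k}(y^k)/t_k\to-\gamma$.

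For $\varepsilon>0$, the function $m_\varepsilon(y)=\sum_n(y_n-\varepsilon)_+$ is at most 1 on $A$. It is Lipschitz on bounded sets, since only boundedly many coordinates there exceed $\varepsilon$. Hence the supremum $M$ of $\liminf m_\varepsilon(y^k)$, over all $\varepsilon>0$ and all good sequences, is at most 1.

Fix $\delta\in(0,1)$. Choose a good sequence and $\varepsilon\le\delta^2/8$ with $\liminf m_\varepsilon(y^k)>M-\delta^2/8$. By selecting nearly orthogonal terms, we find a fixed $N$ and averages $v^k$ of $N$ terms $y^j$ with $j\ge k$, such that $\|v^k\|\le\delta^2/8$. By (14) and concavity, $(t_k,v^k)$ is good. Since $a\mapsto(a-\varepsilon)_+$ is superadditive on $\mathbf R_+$, also $\liminf m_{\varepsilon/N}(v^k)>M-\delta^2/8$.

Let $z^k$ maximize $\varphi_{t_k}-ct_k\,d(\cdot-v^k)$ on $\{y\in S:\|y\|\le\delta\}$. Comparison with $v^k$ shows that $(t_k,z^k)$ is good and that $d(z^k-v^k)\to0$. Thus $z^k$ differs by $o(1)$ from the coordinatewise maximum of $z^k$ and $v^k$.

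Suppose that $\|z^k\|=\delta$ along a subsequence. Since $\operatorname{dist}(z^k,A)\to0$, and $\|y\|^2\le\max_ny_n$ on $A$, these $z^k$ eventually have a coordinate exceeding $\delta^2/2$. Then

$$m_{\varepsilon/N}(z^k)\ge m_{\varepsilon/N}(v^k)+3\delta^2/8-o(1),$$

contrary to the definition of $M$.

So $\|z^k\|<\delta$ for large $k$. As in Lemma 2, the sum rule gives a feasible point $(x_{t_k},z^k,b+n)$ with $b,n\in S^*$, $\|b\|\le ct_k$ and $\langle n,z^k\rangle=0$. Its value is at most $(c-\gamma+o(1))t_k<0$. Since $\delta$ was arbitrary, this contradicts local minimality.

Thus, for cones satisfying (R) but not (I), (M1) is necessary and (M1) with (M2) is sufficient, but (M2) need not be necessary. The exact criterion at local minima for such cones is not determined here.

## Appendix

PROOF OF LEMMA 1. The argument is the usual one for Ekeland's principle, with (R) supplying the limit point. The function $g$ has a continuous affine minorant, so it is bounded below on $D$. For $u\in D$ let

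$$E(u):=\{v\in D:g(v)+\eta\,d(v-u)\le g(u)\}.$$

This set is closed and convex, and contains $u$. Since $d$ is subadditive, $v\in E(u)$ implies $E(v)\subset E(u)$. Starting from $u_0$, choose $u_{k+1}\in E(u_k)$ with

$$g(u_{k+1})\le\inf_{E(u_k)}g+2^{-k}.$$

Then $\eta\sum_kd(u_{k+1}-u_k)\le g(u_0)-\inf_Dg<\infty$. So $u_{k+1}-u_k=s_k+v_k$, with $s_k\in S$ and $\sum\|v_k\|<\infty$.

The sequence $z_k=u_k-\sum_{j<k}v_j$ is bounded, and $z_{k+1}-z_k\in S$. By (R) and the convergence of $\sum v_j$, a subsequence of $(u_k)$ converges weakly to some $\bar u$. The sets $E(u_k)$ are nested and weakly closed, so all of them contain $\bar u$. In particular $g(\bar u)\le g(u_k)$ for every $k$.

If $v\in E(\bar u)$, then $v\in E(u_k)$ for every $k$, and so

$$g(v)\ge g(u_{k+1})-2^{-k}\ge g(\bar u)-2^{-k}.$$

Hence $g(v)\ge g(\bar u)$. If $v\in D\setminus E(\bar u)$, then $g(v)+\eta\,d(v-\bar u)>g(\bar u)$ by definition. So $\bar u$ minimizes $g+\eta\,d(\cdot-\bar u)$ on $D$. ∎
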